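\documentclass[wcp]{jmlr}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hatp}{\hat{p}}
\newcommand{\dist}{\operatorname{dist}}

\title{Generalized Credal Learning from Several Possibility Distributions in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In credal self-supervised learning, a pseudo-label is a set of probability distributions, and the loss of a prediction is its smallest divergence from that set. For a set induced by one possibility distribution on $K$ classes, Lienen, Demir and H\"ullermeier compute the Kullback-Leibler loss exactly in $\mathcal{O}(K^3)$ time, and classical convex hull methods reduce this to the cost of sorting. Both approaches need a single ranking of the classes, which is lost as soon as pseudo-labels are mixed or combined. We show that the cost of sorting still suffices. For any fixed number $d$ of possibility distributions, combined by any monotone supermodular rule, we compute the exact minimizer of all $f$-divergences in expected time $\mathcal{O}(K\log K)$, which is optimal in the algebraic model. After sorting, $\mathcal{O}(K\log\log K)$ suffices. The main ingredient is an expected linear-time algorithm for the plane maxima of a supermodular (inverse Monge) array of any fixed dimension. It removes all logarithmic factors from the bound of Aggarwal and Park.
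\end{abstract}

\section{Introduction}

Many semi-supervised methods train a classifier on labels that it has proposed itself. Since such labels are uncertain, it is attractive to represent them by \emph{credal sets}, that is, by sets of candidate distributions \citep{cssl}. The learner is then charged only for the distance between its prediction and the nearest candidate. Consequently, every training example requires the solution of a convex program.

For credal sets derived from conformal prediction, \citet{ccssl} solve this program exactly. Their sets are induced by a possibility distribution on the $K$ classes, and their Theorem~1 states that a sequence of projections onto faces yields the smallest Kullback-Leibler divergence. The procedure takes $\mathcal{O}(K^3)$ time in the worst case. It rests on the fact that ranking the classes by possibility leaves only $K$ nested constraints.

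However, pseudo-labels often have more than one source. Mixup interpolates the targets of two instances \citep{mixup}, and MixMatch also averages over several augmentations \citep{mixmatch}. Likewise, one may wish to combine several non-conformity measures or calibration splits. With credal labels, each of the $d$ sources contributes its own ranking. The constraints then form a grid with $(K+1)^d$ points instead of a chain, and the order in which they become tight depends on the prediction. This raises the question of how much more an exact loss has to cost.

In this paper, we show that it costs only a constant factor more for every fixed $d$. We extend the theorem of \citet{ccssl} from one possibility distribution to any monotone supermodular aggregate of $d$ of them, and from the Kullback-Leibler divergence to all $f$-divergences, with expected running time $\mathcal{O}(K\log K)$. To this end, we trace the maximizers of a parametric supermodular function through the grid while inspecting only $\mathcal{O}(K)$ of its points in expectation. Moreover, most of these points lie close to a point inspected earlier, which makes them cheap to evaluate.

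\section{Related Work}

For a single possibility distribution, the loss is a separable convex program with ascending constraints. Such programs are well understood \citep{barlow,padakandla}, and we refer to \citet{akhil} for an overview. For $f$-divergences they reduce to a planar convex hull, which takes linear time after sorting. \citet{vu} recently gave this reduction for the upper entropy of a possibility distribution. Hence, we claim no new upper bound for $d=1$. \citet{baaj} extend the problem in another direction by adding shape constraints to one possibility distribution, and they solve it iteratively by Dykstra's method.

Our credal sets are induced by 2-monotone lower probabilities. In this generality, the minimizer is the lexicographically optimal base of \citet{fujishige80}, and its independence of the divergence is known as well \citep{nagano}. Our Lemma~\ref{lem:projection} is a version of these results. Algorithmically, \citet{vu} use $\mathcal{O}(K)$ submodular minimizations, or $\mathcal{O}(K)$ maximum flows in the case of belief functions. A mixture of $d$ possibility distributions can be encoded by a network with $\mathcal{O}(dK)$ arcs. For fixed $d$, parametric flow therefore solves this case exactly in $\mathcal{O}(K^2\log K)$ time \citep{ggt}, while the almost-linear flow algorithm of \citet{chen} has a running time that depends on the numerical precision. Our bound is independent of the precision and needs no network representation.

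Closest to our method is the search in Monge arrays \citep{burkard}. The row maxima of a supermodular matrix can be found in linear time \citep{smawk}. For an array with $d+1$ axes of length $K$, \citet{ap} find the maximum of each plane in $\mathcal{O}(K\log^{d-1}K)$ time for fixed $d$, which is the best earlier bound known to us. In our application, one would additionally have to search for the relevant parameter values and to compute each entry, which is a $d$-dimensional range sum. We reduce the array search to expected linear time and show how to absorb both additional costs.

Our algorithm borrows several standard ideas. These are the monotonicity of maximizers \citep{topkis}, random insertion with conflict information \citep{cs}, backwards analysis with a recursion on the dimension \citep{seidel}, and doubling search \citep{by}. Randomization has been applied to two-dimensional partial Monge matrices by \citet{chan}.

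\section{Aggregated Credal Pseudo-Labeling}

We first recall possibilistic credal labels and then describe how they are combined.

\subsection{Credal Pseudo-Labeling}

Let $\cY$ be a set of $K$ classes and $\mathbb{P}(\cY)$ the set of probability distributions on it. We write $p(A)=\sum_{y\in A}p(y)$. A \emph{possibility distribution} is a map $\pi:\cY\to[0,1]$ with $\max_y\pi(y)=1$. Its \emph{necessity measure} and its credal set are
\[
N(A)=1-\max_{y\notin A}\pi(y),\qquad
\cQ_\pi=\{p\in\mathbb{P}(\cY)\mid p(A)\ge N(A)\text{ for all }A\subseteq\cY\},
\]
where an empty maximum is $0$.

Let $\hatp\in\mathbb{P}(\cY)$ be a prediction. We assume that its entries are positive, as for a softmax output, and treat zeros in Remark~\ref{rem:zeros}. For a convex function $f:[0,\infty)\to\mathbb{R}\cup\{+\infty\}$ that is finite on $(0,\infty)$, the \emph{optimistic superset loss} \citep{osl} of a credal set $\cQ$ is
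\begin{equation}\label{eq:loss}
\mathcal{L}_f^*(\cQ,\hatp)=\min_{p\in\cQ}D_f(p\,\|\,\hatp),\qquad
D_f(p\,\|\,\hatp)=\sum_{y\in\cY}\hatp(y)\,f\Big(\frac{p(y)}{\hatp(y)}\Big).
\end{equation}
The Kullback-Leibler divergence corresponds to $f(t)=t\log t$.

\subsection{Aggregated Credal Labels}

Let $\pi_1,\dots,\pi_d$ be possibility distributions with necessity measures $N_1,\dots,N_d$. Their rankings of the classes may be unrelated. We denote coordinatewise maxima and minima by $\vee$ and $\wedge$, and call a function $C$ \emph{supermodular} if $C(x\vee x')+C(x\wedge x')\ge C(x)+C(x')$ for all $x,x'$.

An \emph{aggregator} is a nondecreasing supermodular function $C:[0,1]^d\to[0,1]$ with $C(0,\dots,0)=0$ and $C(1,\dots,1)=1$. It defines the \emph{aggregated credal label}
\begin{equation}\label{eq:credal}
\begin{split}
\cQ&=\{p\in\mathbb{P}(\cY)\mid p(A)\ge\nu(A)\text{ for all }A\subseteq\cY\},\\
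\nu(A)&=C(N_1(A),\dots,N_d(A)).
\end{split}
\end{equation}
For $d=1$ and $C(a)=a$, this is the label $\cQ_\pi$ of \citet{ccssl}. Further examples are the following.
\begin{itemize}
\item A weighted mean $C(a)=\sum_k\omega_ka_k$ gives the set of all mixtures $\sum_k\omega_kp_k$ with $p_k\in\cQ_{\pi_k}$, because base polytopes add \citep{fujishige05}. This is the credal form of mixup and of ensemble averaging.
\item The product $C(a)=\prod_ka_k$ is the disjunctive rule for independent sources \citep{smets}. Its focal sets are unions of one level set from each source.
\item The rule $C(a)=\max\{0,\sum_ka_k-d+1\}$ bounds the probability of every event by the sum of its $d$ possibilities.
\end{itemize}

These labels are in general not possibilistic. For instance, the equal mixture of $\pi_1=(1,1,0)$ and $\pi_2=(0,1,1)$ requires $p(y_1)\le\frac12$ and $p(y_3)\le\frac12$. The averaged distribution $(\frac12,1,\frac12)$ would instead require $p(y_1)+p(y_3)\le\frac12$, thereby excluding the mixture $(\frac12,0,\frac12)$.

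\section{Aggregated Credal Learning}

We now turn to the computation of (\ref{eq:loss}) for the labels (\ref{eq:credal}). We count arithmetic operations and comparisons on reals, operations on indices, draws of a random index, and evaluations of $C$ and $f$ at unit cost. Reals are never rounded to integers.

\subsection{Overview}

For each source $k$, rank the classes by decreasing $\pi_k$, breaking ties arbitrarily. Let $r_k(y)\in\{1,\dots,K\}$ be the rank of $y$, and let $T_k(i)=\{y\mid r_k(y)\le i\}$. A grid point $x\in\{0,\dots,K\}^d$ selects one such set from each source, and we put
\[
U(x)=\bigcup_{k=1}^dT_k(x_k),\qquad g(x)=\hatp(U(x)),\qquad
c(x)=C\big(N_1(T_1(x_1)),\dots,N_d(T_d(x_d))\big).
\]
Thus, the label demands mass at least $c(x)$ on $U(x)$, whereas the prediction supplies $g(x)$. We compare the two through
\begin{equation}\label{eq:array}
F(\lambda,x)=c(x)+\lambda\,g(x),\qquad \lambda_{\min}\le\lambda\le0,\qquad \lambda_{\min}=-2/\min_y\hatp(y).
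\end{equation}
For each $\lambda$, this function has a coordinatewise greatest maximizer $z(\lambda)$, which is nondecreasing in $\lambda$. We call the step function $z$ the \emph{path} of $F$. It takes the place of the single ranking that is available for $d=1$.

\subsection{Generalized Credal Learning}

Algorithm~\ref{alg:loss} computes the path and then rescales the prediction on the classes that each step adds to $U$.

\begin{algorithm}[htbp]
\caption{Aggregated Credal Learning Loss}\label{alg:loss}
\begin{algorithmic}
\REQUIRE Prediction $\hatp$, possibility distributions $\pi_1,\dots,\pi_d$, aggregator $C$
\STATE Sort the classes by each $\pi_k$ and build the index of Lemma~\ref{lem:index}
\STATE Compute the path of (\ref{eq:array}) by Algorithm~\ref{alg:path}
\STATE Let $x^0<\dots<x^h$ be its values, and let $\lambda_i$ be the first parameter with $z(\lambda_i)=x^i$
\FOR{$i=1,\dots,h$}
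\STATE Set $p^*(y)=-\lambda_i\,\hatp(y)$ for all $y\in U(x^i)\setminus U(x^{i-1})$
\ENDFOR
\RETURN $p^*$ and $D_f(p^*\,\|\,\hatp)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality]\label{thm:main}
For every aggregated credal label $\cQ$ and every positive $\hatp\in\mathbb{P}(\cY)$, Algorithm~\ref{alg:loss} returns a distribution $p^*\in\cQ$ that attains $\mathcal{L}_f^*(\cQ,\hatp)$ for all $f$ simultaneously. The output is always correct, and on every input the expected running time is
\[
\mathcal{O}(dK\log K)+(2d)^{\mathcal{O}(1)}K\log\log K+(2d)^{\mathcal{O}(d)}K .
\]
The first term is only needed for sorting. In particular, for fixed $d$ the expected time is $\mathcal{O}(K\log K)$, and it is $\mathcal{O}(K\log\log K)$ if the rankings are given.
\end{theorem}

The proof is given in the appendix. There we also show that $\Omega(K\log K)$ operations are necessary for unsorted input, for every $d$.

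\subsection{Searching Supermodular Arrays}\label{sec:arrays}

The path computation uses little about (\ref{eq:array}), so we state it for an arbitrary supermodular function $F$ on $\Lambda_0\times\{0,\dots,K\}^d$, where $\Lambda_0$ is a finite chain. We number the axes $0,\dots,d$. Axes $1,\dots,d$ are called \emph{explicit}. Axis $0$ is either explicit too, meaning $\Lambda_0=\{0,\dots,K\}$, or it is \emph{implicit}, in which case it may be very long and only its endpoints are given. The distance $\dist$ of two points is their $\ell_1$-distance along the explicit axes.

For $\theta\in[\frac12,1)$, the \emph{$\theta$-cost} of a computation is defined as follows.
\begin{itemize}
\item A point must be \emph{probed} before its value is used. One probed point is given. A further probe costs $(1+\delta)^\theta$, where $\delta$ is the distance to a previously probed point of the algorithm's choice.
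\item Comparing the values of two probed points that agree on axis $0$ costs $1$. So does any other elementary operation on points, coordinates or lists.
\item If axis $0$ is implicit, a \emph{crossing query} on it costs $1$. Its input consists of $x\le x'$ and $a<b$ with $F(a,x')<F(a,x)$ and $F(b,x')\ge F(b,x)$, all four points being probed. It returns the first $\lambda\in(a,b]$ with $F(\lambda,x')\ge F(\lambda,x)$, together with the predecessor of $\lambda$.
\end{itemize}

Our algorithm, listed in Appendix~\ref{app:code}, discards a random half of the values on one axis and solves the remaining problem. It then restores these values in random order. A restored value can only enter the path at the place where the path jumps over it. Both detecting this event and repairing the path turn out to be local problems with one dimension less.

\begin{theorem}[Linear-time path]\label{thm:path}
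Algorithm~\ref{alg:path} computes the path of any such $F$ with expected $\theta$-cost at most $\big(\alpha d/(1-\theta)\big)^{d+1}K$, where $\alpha$ is an absolute constant.
\end{theorem}

Every probe costs at least $1$. Taking $\theta=\frac12$ and an explicit axis $0$, we therefore obtain all plane maxima of a $(d+1)$-dimensional supermodular array with constant-time entries in expected time $(2d)^{\mathcal{O}(d)}K$. For every fixed $d\ge2$, this improves on the $\mathcal{O}(K\log^{d-1}K)$ bound of \citet{ap}.

\section{Conclusion}

We have shown that exact credal learning does not depend on a common ranking of the classes. Any fixed number of possibilistic labels can be combined by a monotone supermodular rule, and the resulting loss can be computed within a constant factor of the time needed to sort one of them.

Our contribution is theoretical, and we have not studied the effect of aggregated labels on predictive performance. The algorithm is randomized, and its bound grows quickly with $d$, so it is aimed at few sources and many classes. A deterministic version, a polynomial dependence on $d$, and the removal of the factor $\log\log K$ for sorted input remain open.

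\appendix

\section{Pseudo-Code of the Path Computation}\label{app:code}

\begin{algorithm}[htbp]
\caption{Path of a Supermodular Array}\label{alg:path}
\begin{algorithmic}[1]
\REQUIRE An instance $(\Lambda,X_1\times\dots\times X_e)$ as in Definition~\ref{def:instance}
\STATE If $X_1\times\dots\times X_e$ is a single point, return the constant path
\STATE Choose $k$ with $n=|X_k|$ largest, and draw a uniformly random order $t_1,\dots,t_n$ of $X_k$
\STATE Let $S=\{t_1,\dots,t_{\lceil n/2\rceil}\}$, and recursively compute the path $z$ with $S$ in place of $X_k$
\STATE Test all links of $z$ (Lemma~\ref{lem:test})
\FOR{$i=\lceil n/2\rceil+1,\dots,n$}
\STATE Add $t_i$ to $S$
\STATE If $t_i$ is marked, repair $z$ and test the links of the repaired part (Lemma~\ref{lem:repair})
\ENDFOR
\RETURN $z$
\end{algorithmic}
\end{algorithm}

\section{Aggregated Credal Learning: Theoretical Results}

We first analyze the path computation, then derive the main theorem from it, and finally discuss lower bounds.

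\subsection{Proof of Theorem~\ref{thm:path}}

The argument consists of four lemmas:
\begin{enumerate}
\item Monotonicity
\item Locality
\item Link test
\item Repair
\end{enumerate}
The first one is due to \citet{topkis}.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $F$ be supermodular on $B\times X$, where $B$ and $X$ are products of finite chains. Then $F(\beta,\cdot)$ has a greatest maximizer for each $\beta\in B$, and this maximizer is nondecreasing in $\beta$.
\end{lemma}

\begin{proof}
Let $\beta\le\beta'$, and let $x$ and $x'$ be maximizers for $\beta$ and $\beta'$. Then
\[
F(\beta',x\vee x')-F(\beta',x')\ge F(\beta,x)-F(\beta,x\wedge x')\ge0,
\]
so $x\vee x'$ is a maximizer for $\beta'$. The case $\beta=\beta'$ gives a greatest maximizer. If $x'$ is the greatest one, then $x\le x'$.
\end{proof}

The recursion changes the roles of the axes, which calls for the following notion.

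\begin{definition}[Instance]\label{def:instance}
An instance of dimension $e$ consists of an interval $\Lambda$ of one axis, called the parameter axis, and of nonempty sorted subsets $X_1,\dots,X_e$ of $e$ other axes, none of which is axis $0$. All remaining coordinates are fixed and are omitted from the notation. With $X=X_1\times\dots\times X_e$, its corners are $\bot=(\min\Lambda,\min X)$ and $\top=(\max\Lambda,\max X)$. Its size and span are
\[
v=1+\sum_{j=1}^e(|X_j|-1),\qquad L=1+\dist(\bot,\top)\ge v .
\]
A probed point between the corners is supplied. The path of the instance maps $\lambda\in\Lambda$ to the greatest maximizer $z(\lambda)$ of $F(\lambda,\cdot)$ on $X$.
\end{definition}

By Lemma~\ref{lem:mono}, a path has at most $v$ \emph{pieces}, that is, maximal parameter intervals $[a,b]$ on which it has a constant value $x$. We represent a piece by its first \emph{node} $(a,x)$ and its last node $(b,x)$, keeping both even if $a=b$. A path is stored as the doubly linked list of these \emph{proper} nodes, preceded by $\bot$ and followed by $\top$. All nodes are kept probed. The list is nondecreasing, and two consecutive nodes form a \emph{link}.

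We will show by induction on $e$ that an instance is solved with expected cost at most
\begin{equation}\label{eq:claim}
\gamma_e\,v^{1-\theta}L^\theta
\end{equation}
for suitable constants $1\le\gamma_0\le\gamma_1\le\cdots$. If $v=1$, and in particular if $e=0$, a constant number of probes suffices. This fixes an absolute constant $\gamma_0$. From now on, consider an instance with $e\ge1$ and $v\ge2$, and assume (\ref{eq:claim}) in dimension $e-1$. All constants hidden by $\mathcal{O}$ in this subsection are absolute.

\paragraph{Accounting} Let $u=L/v\ge1$, and call a cost of $u^\theta$ one \emph{unit}. For points $P=(\lambda,x)\le P'=(\lambda',x')$ of $\Lambda\times X$, we define the \emph{weight} of the box between them as
\[
D(P,P')=\sum_{j=1}^e|X_j\cap(x_j,x'_j]|+\frac{\dist(P,P')}{u}.
\]
Weights add along nondecreasing sequences, and $D(\bot,\top)\le2v$. For a box of weight $D$, we use three facts.
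\begin{enumerate}
\item[(F1)] The box contains $\mathcal{O}(1+D)$ nodes of any path with values in $X$. Indeed, each change of the value contributes at least $1$ to the weight.
\item[(F2)] Starting from a probed point of the box, a monotone sequence of $m$ points in the box can be probed with $\mathcal{O}(m+D)$ units. Indeed, the total distance is at most $2uD$, and $(1+\delta)^\theta\le u^\theta(1+\delta/u)$.
\item[(F3)] An instance of dimension $e-1$ inside the box, whose sets are $e-1$ of the sets $X_j\cap[x_j,x'_j]$, is solved with $\mathcal{O}(\gamma_{e-1}(1+D))$ units in expectation. Indeed, its size is at most $1+D$ and its span is at most $u(1+D)$, so (\ref{eq:claim}) applies. Its initial probe is covered by (F2).
\end{enumerate}
Each node is stored with the positions of its coordinates in the arrays $X_j$, so weights are available at constant cost. Copying the arrays for a subcall and translating the positions in its answer take a number of operations linear in its size.

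\paragraph{Restoring a Value} Let $k$ be the coordinate chosen by the algorithm, and let $z$ be the path with a nonempty set $S\subseteq X_k$ in place of $X_k$. In its list, we keep the corners of the full instance. For $t\in X_k$, let $w_t(\lambda)$ be the greatest maximizer of $F(\lambda,\cdot)$ on the slice $\{x\in X\mid x_k=t\}$. It does not depend on $S$. By Lemma~\ref{lem:mono}, it is nondecreasing in both $t$ and $\lambda$. Moreover, $z(\lambda)=w_s(\lambda)$ for $s=z_k(\lambda)$.

Now let $t\in X_k\setminus S$, and let $z'$ be the path for $S\cup\{t\}$. Then $z'(\lambda)$ is either $z(\lambda)$ or $w_t(\lambda)$. In the second case, we say that $t$ \emph{wins} at $\lambda$. Since $z'(\lambda)$ is the greatest maximizer, this happens exactly if
\begin{equation}\label{eq:win}
F(\lambda,w_t(\lambda))>F(\lambda,z(\lambda)),\quad\text{or these values are equal and }t>z_k(\lambda).
\end{equation}
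A proper node is \emph{beaten} if $t$ wins at its parameter, while the corners are never beaten. A node is \emph{low} if it is $\bot$ or a proper node with $k$-th coordinate below $t$. All other nodes are \emph{high}. The last low node and the first high node form the \emph{link of $t$}. It is the unique link $(\lambda,x),(\lambda',x')$ with $x_k\le t\le x'_k$.

\begin{lemma}[Locality]\label{lem:local}
For $t\in X_k\setminus S$, the following statements hold.
\begin{enumerate}
\item[(a)] If $(\lambda,x)$ is a low node and $(\lambda',x')$ is a high node, then $x\le w_t(\mu)\le x'$ for all $\mu\in[\lambda,\lambda']$.
\item[(b)] The parameters at which $t$ wins form an interval. If $t$ wins at $\mu$, it also wins at every $\mu'\ge\mu$ with $z_k(\mu')<t$, and at every $\mu'\le\mu$ with $z_k(\mu')>t$.
\item[(c)] The value $t$ wins somewhere if and only if it beats a node of its link.
\end{enumerate}
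\end{lemma}

\begin{proof}
(a) The bound $x\le w_t(\mu)$ is trivial for the node $\bot$. For a proper low node, $x=w_{x_k}(\lambda)\le w_t(\mu)$, because $x_k<t$ and $\lambda\le\mu$. The upper bound is symmetric.

(b) The value $t$ wins exactly where the nondecreasing function $z'_k$ equals $t$, which is an interval. If $z'_k(\mu)=t$ and $\mu'\ge\mu$, then $z'_k(\mu')\ge t$. Hence, $z_k(\mu')<t$ implies $z'(\mu')\ne z(\mu')$, so $t$ wins at $\mu'$. The other case is symmetric.

(c) Suppose that $t$ wins at $\mu$. If $z_k(\mu)<t$, then by (b) it wins at the last parameter with $z_k<t$, and thus beats the last low node. If $z_k(\mu)>t$, it likewise beats the first high node. The converse holds by definition.
\end{proof}

To \emph{test} a link means to visit every $t\in X_k\setminus S$ that has this link, to store a pointer from $t$ to the link, and to mark $t$ if and only if it beats one of the two nodes. A link may belong to many values, so we cannot afford to search their slices separately. Instead, we turn coordinate $k$ into the parameter.

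\begin{lemma}[Link test]\label{lem:test}
A link of weight $D$ can be tested with $\mathcal{O}(\gamma_{e-1}(1+D))$ units in expectation.
\end{lemma}

\begin{proof}
Let the link be $(\lambda,x),(\lambda',x')$, and let $\mu\in\{\lambda,\lambda'\}$ be the parameter of one of its proper nodes. Fix the present parameter at $\mu$. Take the whole integer interval $[x_k,x'_k]$ as the new parameter interval, and take the sets $X_j\cap[x_j,x'_j]$ for $j\ne k$. This is an instance of dimension $e-1$, which we solve by (F3).

By Lemma~\ref{lem:local}(a), its path yields $w_t(\mu)$ for every $t$ that has this link. There are at most $1+D$ such values, and the points $(\mu,w_t(\mu))$ increase with $t$. We read them off in one scan, probe them by (F2), and decide (\ref{eq:win}). This is done for at most two choices of $\mu$.
\end{proof}

By Lemma~\ref{lem:local}(c), restoring an unmarked value leaves the path unchanged. For a marked value $t$, we will bound the work in terms of the new path $z'$ alone. The pieces of $z'$ with $k$-th coordinate $t$ are consecutive, and we call them the \emph{run} of $t$. Let $E_t(z')$ be the weight from the first node of the piece before the run to the last node of the piece after the run. If one of these two pieces does not exist, we use the corresponding corner. If $t$ does not occur on the path, we set $E_t(z')=0$.

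\begin{lemma}[Repair]\label{lem:repair}
Given $z$, with correct pointers and marks, and a marked value $t$, one can compute $z'$ and update all pointers and marks with $\mathcal{O}(\gamma_{e-1}(1+E_t(z')))$ units in expectation.
\end{lemma}

\begin{proof}
Let $P,P'$ be the link of $t$. Let $P_-$ be the last unbeaten low node and $P_+$ the first unbeaten high node, and put $\Delta=D(P_-,P_+)\ge D(P,P')$. All nodes strictly between $P_-$ and $P_+$ are beaten, and there is at least one of them.

\emph{Finding $P_-$ and $P_+$.} Start with $R=1+D(P,P')$. Walking along the list, find the first node $A$ not after $P$ with $D(A,P)\le R$, and the last node $B$ not before $P'$ with $D(P',B)\le R$. Then $D(A,B)\le3R$. Solve the instance obtained by restricting to the box between $A$ and $B$ and fixing $x_k=t$. By Lemma~\ref{lem:local}(a), this yields $w_t$ on the parameter interval of the box. Use (\ref{eq:win}) to determine which nodes from $A$ to $B$ are beaten. If they include an unbeaten low node and an unbeaten high node, then $P_-$ and $P_+$ have been found. Otherwise, double $R$ and repeat.

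By (F1)--(F3), one round takes $\mathcal{O}(\gamma_{e-1}R)$ units in expectation. The search stops at the latest when $R\ge\Delta$. Thus, the last value of $R$ is at most $2(1+\Delta)$, and all rounds together take $\mathcal{O}(\gamma_{e-1}(1+\Delta))$ units.

\emph{Finding the winning interval.} If $P_-$ is proper, then by Lemma~\ref{lem:local}(b) the value $t$ does not win at or before its parameter. The successor of $P_-$ is beaten. We distinguish two cases.
\begin{enumerate}
\item[1.] $P_-$ is $\bot$ or the last node of a piece. Then the winning interval begins at the parameter of its successor.
\item[2.] $P_-=(a,x)$ is the first node of a piece $[a,b]$. Then the winning interval begins in $(a,b]$. On $[a,b]$ we have $x\le w_t(\mu)$, and $t$ wins exactly if $F(\mu,w_t(\mu))\ge F(\mu,x)$. Clip the pieces of $w_t$ to $[a,b]$ and check this inequality at their endpoints. The outcome changes either between two consecutive pieces, in which case we are done, or within one piece. In the latter case, one crossing query finds the first winning parameter.
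\end{enumerate}
On an explicit parameter axis, we answer the crossing query by bisection. This is valid because $F(\mu,x')-F(\mu,x)$ is nondecreasing in $\mu$ for $x\le x'$. For an interval of length $\ell$, the distances between successive probes halve, up to rounding. As $\theta\ge\frac12$, their total cost is $\mathcal{O}((1+\ell)^\theta)$, which is $\mathcal{O}(1+\Delta)$ units. The end of the winning interval is found symmetrically, with $w_t(\mu)$ as the smaller of the two points.

\emph{Updating.} Replace $z$ by $w_t$ on the winning interval, and probe the new boundary nodes. By (F1) and (F2), this and the previous step take $\mathcal{O}(1+\Delta)$ units. The nodes $P_-$ and $P_+$ remain in the list, and nothing changes before $P_-$ or after $P_+$. The outcome of a test depends only on the nodes of the link and on the functions $w_s$, so the pointers and marks of these outer links remain correct. There are $\mathcal{O}(1+\Delta)$ links from $P_-$ to $P_+$ in the new list, and their total weight is $\Delta$. By Lemma~\ref{lem:test}, testing all of them takes $\mathcal{O}(\gamma_{e-1}(1+\Delta))$ units in expectation.

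Finally, the case distinction shows that either $P_-=\bot$ and no piece precedes the run of $t$, or $P_-$ is a node of the piece of $z'$ directly before this run. The symmetric statement holds for $P_+$. Hence, $\Delta\le E_t(z')$.
\end{proof}

We can now complete the induction.

\begin{proof}\textbf{of Theorem~\ref{thm:path}.}
The preceding lemmas show that Algorithm~\ref{alg:path} always maintains the path for the current set $S$, so its output is correct. All subcalls use fresh randomness, and their outputs do not depend on it. The initial tests concern $\mathcal{O}(v)$ links of total weight at most $2v$, and therefore take $\mathcal{O}(\gamma_{e-1}v)$ units in expectation. Probing the corners and a starting point for the recursive call takes $\mathcal{O}(v)$ units.

Consider the insertion of $t_i$, and condition on the set $S_i=\{t_1,\dots,t_i\}$. This determines the path $z^{(i)}$ after the insertion, while $t_i$ is uniformly distributed on $S_i$. A link inside a piece contributes to $E_t(z^{(i)})$ only if the run of $t$ contains that piece or one of its two neighbors. Any other link contributes only if the run contains one of its nodes. Each link thus contributes for at most three values of $t$, and
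\[
\mathbb{E}\big[E_{t_i}(z^{(i)})\,\big|\,S_i\big]
=\frac1i\sum_{t\in S_i}E_t(z^{(i)})\le\frac{3D(\bot,\top)}{i}\le\frac{6v}{i}.
\]
By Lemma~\ref{lem:repair} and $n\le v$, the expected number of units for all insertions is
\[
\mathcal{O}\Big(\gamma_{e-1}\sum_{i=\lceil n/2\rceil+1}^{n}\Big(1+\frac{6v}{i}\Big)\Big)=\mathcal{O}(\gamma_{e-1}v).
\]
Since $vu^\theta=v^{1-\theta}L^\theta$, the expected cost apart from the recursive call in line~3 is at most $\alpha_0\gamma_{e-1}v^{1-\theta}L^\theta$ for an absolute constant $\alpha_0\ge1$.

By the choice of $k$, we have $n\ge2$ and $n\ge v/e$. The recursive call therefore has size $v-\lfloor n/2\rfloor\le(1-\frac1{3e})v$, and its span is at most $L$. Using induction on $v$ and $(1-\frac1{3e})^{1-\theta}\le1-\frac{1-\theta}{3e}$, the total expected cost is at most
\[
\Big(\gamma_e\Big(1-\frac{1-\theta}{3e}\Big)+\alpha_0\gamma_{e-1}\Big)v^{1-\theta}L^\theta .
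\]
This proves (\ref{eq:claim}) with $\gamma_e=3e\alpha_0\gamma_{e-1}/(1-\theta)$. For the full array, $e=d$ and $v\le L\le(d+2)K$, which gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We return to the function $F$ in (\ref{eq:array}). Three further lemmas show that it fits the model of Section~\ref{sec:arrays}, that probes can be implemented at the stated cost, and that its path determines the minimizer.

Call $\lambda\in[\lambda_{\min},0]$ \emph{critical} if it is an endpoint of this interval, or if two non-identical lines $F(\cdot,x)$ and $F(\cdot,x')$ meet at $\lambda$. Let $\varepsilon>0$ be smaller than the distance between any two critical values. We take $\Lambda_0$ to consist of all critical values and of the numbers $\lambda-\varepsilon$ for critical $\lambda>\lambda_{\min}$. Neither $\Lambda_0$ nor $\varepsilon$ is computed: we store $\lambda-\varepsilon$ as $\lambda$ with a flag. To probe a point means to compute $c(x)$ and $g(x)$.

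\begin{lemma}[Implicit array]\label{lem:array}
The function $F$ is supermodular on $\Lambda_0\times\{0,\dots,K\}^d$, and comparisons and crossing queries take constant time. In the notation of Algorithm~\ref{alg:loss}, each $\lambda_i$ with $i\ge1$ is critical, and both $x^{i-1}$ and $x^i$ maximize $F(\lambda_i,\cdot)$.
\end{lemma}

\begin{proof}
The maps $i\mapsto N_k(T_k(i))$ are nondecreasing, so $c$ is nondecreasing and supermodular. From $U(x\vee x')=U(x)\cup U(x')$ and $U(x\wedge x')\subseteq U(x)\cap U(x')$, we obtain
\[
0\le g(x\vee x')-g(x')\le g(x)-g(x\wedge x').
\]
For $\lambda\le\lambda'\le0$, it follows that $\lambda'(g(x\vee x')-g(x'))\ge\lambda(g(x)-g(x\wedge x'))$. Adding the supermodular inequality for $c$ proves the first claim.

Two values at $\lambda-\varepsilon$ compare as they do at $\lambda$, except that a tie at $\lambda$ is decided in favor of the smaller value of $g$, if these differ. A crossing query is answered by intersecting two lines. The intersection $\lambda$ is critical, and its predecessor is $\lambda-\varepsilon$.

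Let $\lambda'<\lambda$ be consecutive critical values. The point $z(\lambda-\varepsilon)$ is a maximizer throughout $(\lambda',\lambda)$, and by continuity also at $\lambda'$ and $\lambda$. As $z(\lambda')$ is the greatest maximizer and $z$ is nondecreasing, $z(\lambda')=z(\lambda-\varepsilon)$. Hence, new pieces begin only at critical values, where the previous value is still a maximizer.
\end{proof}

After sorting, $c(x)$ takes $\mathcal{O}(d)$ time, since $1-N_k(T_k(i))$ is the possibility of the class of rank $i+1$, or $0$ if $i=K$. For $g$, we use an index whose query time depends on the distance moved.

\begin{lemma}[Local evaluation]\label{lem:index}
Let $\theta=1-\frac1{4d}$. Given the rankings, one can build an index in time $(2d)^{\mathcal{O}(1)}K\log\log K$ that computes $g(x')$ from $g(x)$ in time $(2d)^{\mathcal{O}(1)}(1+\|x-x'\|_1)^\theta$.
\end{lemma}

\begin{proof}
For $d=1$, prefix sums suffice. Let $d\ge2$. We suppress factors polynomial in $d$ and change one coordinate at a time. Raising coordinate $k$ from $i$ to $i+\ell$ increases $g$ by the total $\hatp$-mass of the classes $y$ with
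\begin{equation}\label{eq:range}
i<r_k(y)\le i+\ell\qquad\text{and}\qquad r_j(y)>x_j\ \text{ for all }j\ne k .
\end{equation}
Lowering it subtracts a sum of the same form.

For each $k$ and each $b\in\{2,4,16,256,\dots\}$ with $b\le K$, cut the $k$-th ranking into blocks of $b$ consecutive classes, ignoring an incomplete last block. Distributing the sorted lists over the blocks sorts every block by every $r_j$ in total time $\mathcal{O}(K)$. For each $j\ne k$, split the sorted block into $m=\lfloor b^{1/d}\rfloor$ consecutive groups whose sizes differ by at most one. This assigns each class of the block to a cell of a table with $m^{d-1}\le b$ cells. Store the suffix sums of the cell masses along all axes. This takes $\mathcal{O}(b)$ time per block, and there are $\mathcal{O}(\log\log K)$ block sizes.

To sum over the classes of a block that satisfy $r_j(y)>x_j$ for all $j\ne k$, find for each $j$ the first group containing a rank above $x_j$, by binary search. If there is none for some $j$, the sum is zero. Otherwise, one table entry accounts for the classes that lie in strictly later groups for all $j$. Every other relevant class lies in one of the $d-1$ groups found. We scan these groups, counting each class once. The query takes $\mathcal{O}(b/m+\log b)=\mathcal{O}(b^{1-1/d})$ time.

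If $\ell<4$, evaluate (\ref{eq:range}) directly. Otherwise, choose the block size with $b^2\le\ell<b^4$. The rank interval consists of at most $\ell/b$ whole blocks and at most $2b$ further classes. The time is therefore $\mathcal{O}(\ell b^{-1/d}+b)=\mathcal{O}(\ell^{1-1/(4d)})$.
\end{proof}

\begin{lemma}[Optimal projection]\label{lem:projection}
The vector $p^*$ of Algorithm~\ref{alg:loss} belongs to $\cQ$, and $D_f(p^*\,\|\,\hatp)\le D_f(p\,\|\,\hatp)$ for all $p\in\cQ$ and all $f$.
\end{lemma}

\begin{proof}
At $\lambda_{\min}$, the origin has value $0$, and every other grid point has value at most $-1$. Thus, $x^0=0$ and $c(x^0)=0$. At $\lambda=0$, the greatest maximizer is $x^h=(K,\dots,K)$, with $c(x^h)=1$. Put $A_i=U(x^i)$ and $s_i=-\lambda_i$, so that $s_1>\dots>s_h\ge0$. By Lemma~\ref{lem:array},
\[
c(x^i)-c(x^{i-1})=s_i\,\hatp(A_i\setminus A_{i-1})=p^*(A_i\setminus A_{i-1}).
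\]
Hence, $p^*(A_i)=c(x^i)$ for all $i$. In particular, $p^*$ is a probability distribution.

\emph{Feasibility.} For $A\subseteq\cY$, let $x_k$ be the largest $i$ with $T_k(i)\subseteq A$. Then $U(x)\subseteq A$ and $N_k(A)=N_k(T_k(x_k))$, so $\nu(A)=c(x)$. Let $\bar x^i=(x\wedge x^i)\vee x^{i-1}$. By the supermodularity of $c$ and the optimality of $x^{i-1}$ at $\lambda_i$,
\begin{align*}
c(x\wedge x^i)-c(x\wedge x^{i-1})
&\le c(\bar x^i)-c(x^{i-1})\\
&\le s_i\big(g(\bar x^i)-g(x^{i-1})\big)\\
&=s_i\,\hatp\big(U(x\wedge x^i)\setminus A_{i-1}\big)
\le p^*\big(A\cap(A_i\setminus A_{i-1})\big).
\end{align*}
Summing over $i$ gives $\nu(A)\le p^*(A)$.

\emph{Optimality.} Every $p\in\cQ$ satisfies $p(A_i)\ge\nu(A_i)\ge c(x^i)=p^*(A_i)$. For $s\ge0$, let $i$ be the number of indices $j\ge1$ with $s_j>s$. Then
\begin{equation}\label{eq:hinge}
\begin{split}
\sum_y\big(p(y)-s\hatp(y)\big)_+&\ge p(A_i)-s\hatp(A_i)\\
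&\ge p^*(A_i)-s\hatp(A_i)=\sum_y\big(p^*(y)-s\hatp(y)\big)_+ .
\end{split}
\end{equation}
Suppose that $f(0)$ is finite, and interpolate $f$ linearly between the finitely many ratios $p(y)/\hatp(y)$ and $p^*(y)/\hatp(y)$. The interpolant is an affine function plus a nonnegative combination of functions $t\mapsto(t-s)_+$. The affine part contributes equally to both divergences, and (\ref{eq:hinge}) compares the other parts. If $f(0)=+\infty$, replace this value in the interpolation by a sufficiently large number, and let that number tend to infinity.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{thm:main}.}
Sorting takes $\mathcal{O}(dK\log K)$ time, and Lemma~\ref{lem:index} accounts for the second term of the bound. By Lemmas~\ref{lem:array} and~\ref{lem:index}, the model of Section~\ref{sec:arrays} with $\theta=1-\frac1{4d}$ can be simulated with an overhead polynomial in $d$, starting from $c(0)=g(0)=0$. Theorem~\ref{thm:path} therefore yields the path in expected time $(2d)^{\mathcal{O}(d)}K$.

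To enumerate $U(x^i)\setminus U(x^{i-1})$, scan the ranks in $(x^{i-1}_k,x^i_k]$ for each $k$ and skip the classes already assigned. This takes $\mathcal{O}(d^2K)$ time in total, since $h\le dK$. The loss requires $K$ evaluations of $f$, and Lemma~\ref{lem:projection} proves correctness.
\end{proof}

\begin{remark}[Zero probabilities]\label{rem:zeros}
For the Kullback-Leibler loss, $\hatp$ may vanish on a set $Z$. If $\nu(Z)>0$, every member of $\cQ$ has mass on $Z$, and the loss is infinite. Otherwise, define $\lambda_{\min}$ by the smallest positive entry of $\hatp$. Then $U(x^0)\subseteq Z$ and $c(x^0)\le\nu(Z)=0$. With $p^*=0$ on $U(x^0)$, the proofs of feasibility and of (\ref{eq:hinge}) are unchanged. Since $p^*$ and all competitors of finite divergence vanish on $Z$, the distribution $p^*$ is again optimal.
\end{remark}

\subsection{Complexity}

Neither theorem can be improved in its dependence on $K$ for general input. For Theorem~\ref{thm:path} this is immediate: any function of $x_1$ alone is supermodular, and finding its maximum needs $\Omega(K)$ probes. For Theorem~\ref{thm:main} with unsorted input, we apply a standard argument based on the following result of \citet{benor}. A subset of $\mathbb{R}^n$ accepted by an algebraic computation tree of depth $T$ has at most $2^{\mathcal{O}(T+n)}$ connected components.

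\begin{proposition}[Lower bound]
For every $d\ge1$, any always-correct randomized algebraic computation tree that outputs the Kullback-Leibler minimizer for the equal mixture of $d$ possibility distributions needs $\Omega(K\log K)$ expected operations on some input.
\end{proposition}

\begin{proof}
Let all sources equal $\pi$, so that $\cQ=\cQ_\pi$. Let $\hatp$ be uniform, fix $\pi(y_K)=1$, and regard the other $K-1$ degrees as the input. The minimizer equals $\hatp$ exactly if $\hatp\in\cQ_\pi$, that is, if the $i$-th smallest degree is at least $i/K$ for all $i$.

Suppose that the expected cost is at most $T$ on every input. With $\mathcal{O}(K)$ additional operations, we can accept exactly if the input lies in $[0,1]^{K-1}$, its sum is $(K-1)/2$, and the minimizer is $\hatp$. The accepted inputs are the $(K-1)!$ permutations of $(1/K,\dots,(K-1)/K)$. By Markov's inequality and averaging, some fixed choice of the randomness accepts at least half of them within $2T+\mathcal{O}(K)$ operations. Truncate the corresponding tree at this depth, rejecting on unfinished branches. It accepts a finite set of at least $(K-1)!/2$ points, so $T=\Omega(K\log K)$.
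\end{proof}

\end{document}
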